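\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{cite,url}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\argmin}{{\rm arg}\!\min}
\newcommand{\J}{\mathcal{J}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}

\begin{document}

\title{Bounded length of the multiobjective Frank-Wolfe method\\ on strongly convex sets for nonconvex tame problems}
\author{Claude}
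\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multiobjective Frank-Wolfe method with the adaptive stepsize when no objective is assumed to be convex. The objectives have Lipschitz gradients, and they and the compact convex feasible set are tame, in the sense of being definable in a polynomially bounded o-minimal structure. This covers analytic objectives on semialgebraic sets and on $\ell_p$-balls. We first prove that, if the feasible set is strongly convex, then the length of the path of the iterates is bounded independently of the starting point. In particular, the whole sequence converges to a Pareto critical point. Convergence also holds on strictly convex sets with $C^2$ boundary, and hence on every $\ell_p$-ball with $1<p<\infty$. Next, on $(\alpha,q)$-uniformly convex sets, we show that the best Frank-Wolfe gap after $k$ iterations is (i) $\cO(k^{-\min\{1,\,2q/(3q-4)\}})$ in general and (ii) $\cO(k^{-2q/(3q-4)})$ if the set contains no unconstrained Pareto critical point. Examples show that these exponents cannot be improved and that the length can be infinite for every $q>2$. The main tool is a multiobjective counterpart of Kurdyka's uniform bound on the length of gradient trajectories.
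\\[2mm]
{\bf keywords:} Frank-Wolfe method; nonconvex multiobjective optimization; convergence of iterates; convergence rate; uniformly convex set; o-minimal structure.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the multiobjective problem
\begin{equation}\label{prob}
\min_{x\in\X}F(x)=(F_1(x),\ldots,F_m(x)),
\end{equation}
where $\X\subset\R^n$ is a compact convex set with more than one point and the objectives are smooth but need not be convex.

Descent methods for \eqref{prob} decrease all the objectives at once, without weights chosen in advance. The prototypes are the steepest descent method \cite{FS} and the projected gradient method \cite{GI}. Convergence of their whole sequence of iterates is classically derived from convexity or quasiconvexity; see \cite{GI,BLM}.

The multiobjective Frank-Wolfe (M-FW) method was introduced by Assun\c{c}\~ao, Ferreira and Prudente \cite{AFP} and was extended to composite and vector problems in \cite{AFP2,CYZ}. For nonconvex objectives, its limit points are Pareto critical and the smallest gap among the first $k$ iterates is $\cO(1/\sqrt k)$ \cite{AFP}, as in the scalar case \cite{LJ}. The recent stepsize rule of \cite{CZTY} refines the constant in this bound but keeps its order. For convex objectives, Gon\c{c}alves, Gon\c{c}alves and Melo \cite{GGM} obtained faster rates by exploiting the uniform convexity of $\X$, extending the scalar results of \cite{GH,KAP}. They measure progress against a limit point of the iterates, and they use strong convexity of the objectives to show that this limit point is unique.

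We ask what the curvature of $\X$ still provides when the convexity of $F$ is dropped. We work under the following conditions.\\[1mm]
{\bf (A1)} $F$ is continuously differentiable on an open set containing $\X$, and there is $L>0$ such that $\nabla F_j$ is $L$-Lipschitz on $\X$ for every $j\in\J:=\{1,\ldots,m\}$.\\[1mm]
{\bf (A2)} $\X$ and $F$ are definable in a polynomially bounded o-minimal structure.\\[1mm]
Condition {\bf (A2)} is recalled in Section~\ref{sec:prelim}. It holds, for instance, if $\X$ is semialgebraic or an $\ell_p$-ball and each $F_j$ is semialgebraic or real analytic near $\X$.

The closest results concern the scalar case $m=1$:\\
(i) The gradient trajectories of a definable function that stay in a given bounded set have uniformly bounded length. This is due to {\L}ojasiewicz \cite{Loj} and Kurdyka \cite{Kur}; see \cite{DK} for families of functions and \cite{Josz} for the gradient method.\\
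(ii) The Kurdyka-{\L}ojasiewicz inequality yields convergence of many descent algorithms \cite{AMA,ABS}. The Frank-Wolfe method does not fit these frameworks directly, because its step can be far shorter than the stationarity residual. In fact, its iterates may fail to converge even for a smooth convex objective \cite{BCP}.\\
(iii) On a strongly convex set, a conditional gradient method converges for a nonconvex objective whose gradient is large compared with its Lipschitz constant and the radius of the set \cite{BPT}.

Our main result is that, under {\bf (A1)} and {\bf (A2)}, all runs of the M-FW method on a strongly convex set have uniformly bounded length. No assumption is made on the size of the gradients or on the location of the limit. We also prove convergence of the iterates on smooth strictly convex sets. To our knowledge, both results are new even for $m=1$. Finally, we determine the best possible exponents in the rate of the gap on uniformly convex sets. In particular, for $q\le4$ the order $\cO(1/k)$ of the convex theory holds without convexity. Table~\ref{tab} lists these results.

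All of them come from a counterpart of (i) for vector maps (Theorem~\ref{thm:chain}), which also bounds the length of the multiobjective projected gradient method. The scalar proofs of (i) use the finiteness of the set of critical values, whereas Pareto critical values typically fill a hypersurface of $\R^m$. We argue instead through a polyhedral description of definable sets on a logarithmic scale, linear programming duality, and Ramsey's theorem.

\begin{table}[h!]
\centering
{\footnotesize
\begin{tabular}{|c|c|c|c|}
\hline
Result & Feasible set $\X$ & Further assumption & Conclusion\\ \hline
\cite{AFP,CZTY} & convex & -- & $\theta^k_{best}=\cO(k^{-1/2})$\\ \hline
Theorem~\ref{thm:length} & strongly convex & {\bf (A2)} & bounded length; $(x^k)$ converges\\ \hline
Theorem~\ref{thm:smooth} & smooth, strictly convex & {\bf (A2)} & $(x^k)$ converges\\ \hline
Theorem~\ref{thm:gap}(a) & $(\alpha,q)$-uniformly convex & {\bf (A2)} & $\theta^k_{best}=\cO(k^{-\min\{1,\,2q/(3q-4)\}})$\\ \hline
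Theorem~\ref{thm:gap}(b) & $(\alpha,q)$-uniformly convex & {\bf (A2)}, $\inf_{\X}|\tilde\theta|>0$ & $\theta^k_{best}=\cO(k^{-2q/(3q-4)})$\\ \hline
\end{tabular}}
\caption{The M-FW method for nonconvex objectives satisfying {\bf (A1)}. The quantities $\tilde\theta$ and $\theta^k_{best}$ are defined in \eqref{eq:tildetheta} and \eqref{eq:best}.}\label{tab}
\end{table}

Section~\ref{sec:prelim} fixes the notation and proves two lemmas on definable sets. Section~\ref{sec:alg} states the algorithm and its basic properties. Section~\ref{sec:chain} proves the uniform bound for vector maps, and Section~\ref{sec:main} applies it to the algorithm. The examples of Section~\ref{sec:examples} show that the results are sharp, and Section~\ref{sec:final} concludes.

\section{Preliminary material}\label{sec:prelim}

This section collects the notions from convex and o-minimal geometry that we need.

The norm $\|\cdot\|$ is Euclidean, inequalities between vectors are componentwise, and $\one:=(1,\ldots,1)$. We write $\Delta$ for the unit simplex of $\R^m$, $F_\lambda:=\sum_j\lambda_jF_j$, and
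\[
D:=\max_{x,y\in\X}\|x-y\|,\qquad G:=\max_{x\in\X,\,j\in\J}\|\nabla F_j(x)\|,\qquad \varkappa:=\max\Big\{1,\frac{G}{LD}\Big\}.
\]
A point $x\in\X$ is {\it Pareto critical} if $\max_j\inner{\nabla F_j(x)}{y-x}\ge0$ for all $y\in\X$. As in \cite{GGM}, we set
\begin{equation}\label{eq:tildetheta}
\tilde\theta(x):=\min_{\|z\|\le1}\max_{j\in\J}\inner{\nabla F_j(x)}{z}=-\min_{\lambda\in\Delta}\|\nabla F_\lambda(x)\|.
\end{equation}
The equality follows from the minimax theorem. The zeros of $\tilde\theta$ are the unconstrained Pareto critical points.

For $\alpha>0$ and $q\ge2$, the set $\X$ is {\it $(\alpha,q)$-uniformly convex} if
\begin{equation}\label{eq:uc}
x+\gamma(y-x)+\gamma(1-\gamma)\frac\alpha2\|y-x\|^qz\in\X,\qquad\forall x,y\in\X,\ \gamma\in[0,1],\ \|z\|\le1.
\end{equation}
If $q=2$, it is called {\it $\alpha$-strongly convex}. It is {\it strictly convex} if every nonzero linear function has a unique maximizer on it. We call $\X$ {\it smooth} if it is the sum of a compact convex set and a Euclidean ball of positive radius. By Blaschke's rolling theorem, every convex body with $C^2$ boundary is smooth \cite[Section~3.2]{Sch}. The $\ell_p$-ball is strongly convex for $1<p\le2$, and it is smooth and strictly convex for $2\le p<\infty$.

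We fix an o-minimal structure on the real field; see \cite{DM}. We assume it is {\it polynomially bounded}: every definable function $\R\to\R$ is $\cO(t^r)$ as $t\to+\infty$, for some $r$. Its {\it field of exponents} $\K$ consists of the reals $r$ for which $t\mapsto t^r$ is definable on $(0,\infty)$. The semialgebraic sets form such a structure. So does the structure generated by the restricted analytic functions and all real powers \cite{Mil}.

A {\it definable family} is the collection of fibers $\{x:(\pi,x)\in S\}$ of one definable set $S$; maps are identified with their graphs. Sets obtained from the members of a definable family by finitely many fixed first-order formulas, possibly with further real parameters, again lie in a definable family. We use the following standard facts \cite{DM}: cell decomposition; the uniform bound on the number of connected components in a definable family; definable choice, with parameters; and the fact that a definable map on an open set is $C^1$ outside a closed set of measure zero. We also need the preparation theorem of van den Dries and Speissegger.

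\begin{lemma}[Theorem~2.1 of \cite{DS}]\label{lem:prep}
Let $f_1,\ldots,f_d:\R^{l}\times\R\to\R$ be definable. Then $\R^l\times\R$ is covered by finitely many definable sets, on each of which
\[
t\ne\zeta(x)\quad\text{and}\quad f_i(x,t)=|t-\zeta(x)|^{r_i}\,a_i(x)\,U_i(x,t),\qquad |U_i-1|<\tfrac12,\qquad i=1,\ldots,d,
\]
for some $r_i\in\K$ and some definable functions $\zeta,a_i,U_i$.
\end{lemma}

Write $\Log(x):=(\log x_1,\ldots,\log x_d)$. The next lemma is a uniform form of the known fact that logarithmic limit sets are polyhedral; compare \cite{Ale}. Two sets are {\it $H$-close} if every point of either one lies within $\ell_\infty$-distance $H$ of a point of the other.

\begin{lemma}\label{lem:poly}
For every definable family of subsets of $(0,\infty)^d$, there are $H>0$ and a finite list of matrices with entries in $\K$ with the following property. For every member $S$, the set $\Log S$ is $H$-close to a union of at most $H$ polyhedra $\{z:Az\le b\}$, where each $A$ is in the list and each $b$ is a real vector.
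\end{lemma}
\begin{proof}
We prove the assertion for the sets $f(\pi,E_\pi)$, where $E\subset\R^p\times\R^l$ and $f:E\to(0,\infty)^d$ are definable and $E_\pi$ is the fiber over $\pi\in\R^p$. We use induction on $l$, for all $d$ at once. If $l=0$, each of these sets is empty or a point.

Let $l\ge1$ and write the variables as $(\pi,x,t)$ with $t\in\R$. The assertion is preserved by finite unions. By Lemma~\ref{lem:prep} and cell decomposition, we may therefore assume that $E$ is a cell with base $E'$ on which $f_i=|t-\zeta(\pi,x)|^{r_i}a_i(\pi,x)U_i$ and $t\neq\zeta(\pi,x)$. In particular, $a_i>0$. For $(\pi,x)\in E'$, the values of $|t-\zeta|$ form a point or an interval, with endpoints $\beta_1(\pi,x)\le\beta_2(\pi,x)$. After subdividing $E'$, we may assume that $\beta_1$ is positive everywhere or zero everywhere, and that $\beta_2$ is finite everywhere or infinite everywhere. In the second alternatives, we omit $\beta_1$ or $\beta_2$ and the corresponding inequality below.

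Apply the induction hypothesis to the map $(a,\beta_1,\beta_2)$ on $E'$. It gives a constant $H'$ and, for each $\pi$, a union of polyhedra $Q'$. With $r=(r_1,\ldots,r_d)$, put
\[
Q:=\{z+sr:\ (z,b_1,b_2)\in Q',\ b_1-H'\le s\le b_2+H'\}.
\]
Taking $s=\log|t-\zeta|$ shows that every point of $\Log f(\pi,E_\pi)$ is within $H'+\log2$ of $Q$. Conversely, let $(z,b_1,b_2)$ and $s$ be as in the definition of $Q$, and choose $x$ with $\Log(a,\beta_1,\beta_2)(\pi,x)$ within $H'$ of $(z,b_1,b_2)$. Then $s$ is within $2H'+1$ of a value of $\log|t-\zeta(\pi,x)|$. Hence $z+sr$ is within $H'+\log2+(2H'+1)\|r\|_\infty$ of $\Log f(\pi,E_\pi)$. Finally, Fourier-Motzkin elimination describes the polyhedra of $Q$ by matrices over $\K$ that do not depend on the right-hand sides.
\end{proof}

The second lemma says that a bounded definable function varies very slowly outside a few logarithmic scales.

\begin{lemma}\label{lem:slow}
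Consider a definable family of maps from subsets of $(0,\infty)$ into a fixed bounded subset of $\R^d$. There is $C>0$ such that, for every member $f$ and every $\varepsilon\in(0,1]$, the set of $t\in\R$ at which $\frac{d}{dt}f(e^t)$ exists and has norm larger than $\varepsilon$ has measure at most $C(1+\log(1/\varepsilon))$.
\end{lemma}
\begin{proof}
Working coordinatewise and rescaling, we may assume that $f$ takes values in $[-1,1]$. The number of connected components of $\{\tau:|\tau f'(\tau)|>\varepsilon\}$ is bounded independently of $f$ and $\varepsilon$. Let $\Theta(\varepsilon)\ge1$ be the supremum of $\tau_2/\tau_1$ over all members $f$ and all intervals $[\tau_1,\tau_2]$ contained in this set, with $\Theta(\varepsilon)=1$ if there are none. On such an interval $f$ is monotone, so $\varepsilon\log(\tau_2/\tau_1)\le2$. Thus $\Theta$ is finite, nonincreasing and definable. Polynomial boundedness gives $\Theta(\varepsilon)\le C'\varepsilon^{-C'}$ on $(0,1]$ for some $C'$, and the claim follows by taking logarithms.
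\end{proof}

\section{Multiobjective Frank-Wolfe algorithm and basic properties}\label{sec:alg}

We study the algorithm of \cite{AFP} with the adaptive stepsize, which is also the one analyzed in \cite{GGM}.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf Multiobjective Frank-Wolfe (M-FW) algorithm.}
\begin{itemize}
\item[(0)] Choose $x^0\in\X$ and set $k\leftarrow0$.
\item[(1)] Find any $p^k\in\argmin_{y\in\X}\max_{j\in\J}\inner{\nabla F_j(x^k)}{y-x^k}$. Let $\theta(x^k)$ be the optimal value and put $d^k:=p^k-x^k$.
\item[(2)] If $\theta(x^k)=0$, stop.
\item[(3)] Set
\[
\gamma_k:=\min\Big\{1,\frac{|\theta(x^k)|}{L\|d^k\|^2}\Big\},\qquad x^{k+1}:=x^k+\gamma_kd^k,
\]
increase $k$ by one, and return to step (1).
\end{itemize}
\end{minipage}}
\medskip

\begin{remark}\label{rem:basic}
The function $\theta$ is continuous and nonpositive on $\X$, and its zeros are the Pareto critical points \cite{AFP}. We call $|\theta|$ the {\it gap}. We abbreviate $\theta_k:=\theta(x^k)$ and, following \cite{GGM}, set
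\begin{equation}\label{eq:best}
\theta^k_{best}:=\min_{\lfloor k/2\rfloor\le i\le k}|\theta_i|.
\end{equation}
To simplify the notation, we assume that the algorithm does not stop. The bounds on sums below also hold for finite runs, with the same proofs.
\end{remark}

For $x\in\X$ and a unit vector $u$, define
\[
\delta(x,u):=\max_{y\in\X}\inner{u}{y-x}.
\]
This is the distance from $x$ to the supporting hyperplane of $\X$ with outer normal $u$. It is affine in $x$ and nonnegative on $\X$. The next lemma expresses the gap through this quantity. Part (a) is from \cite{AFP,GGM}, and part (c) is the scaling inequality of \cite{GH,KAP,GGM}, written with a multiplier.

\begin{lemma}\label{lem:basic}
Assume {\bf (A1)}. The following statements hold for every $k$.\\
(a) $F(x^{k+1})\le F(x^k)-\frac12\gamma_k|\theta_k|\one$. Consequently, $\theta_k\to0$.\\
(b) There is $\lambda^k\in\Delta$ such that $g_k:=\|\nabla F_{\lambda^k}(x^k)\|>0$ and, with $u^k:=-\nabla F_{\lambda^k}(x^k)/g_k$,
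\[
\delta_k:=\delta(x^k,u^k)=\inner{u^k}{d^k}=\frac{|\theta_k|}{g_k}.
\]
Moreover, $|\tilde\theta(x^k)|\le g_k\le G$ and $0<\delta_k\le\|d^k\|\le D$.\\
(c) If $\X$ is $(\alpha,q)$-uniformly convex, then $\delta_k\ge\frac\alpha4\|d^k\|^q$.
\end{lemma}
\begin{proof}
By {\bf (A1)}, $F_j(x^{k+1})-F_j(x^k)\le\gamma_k\theta_k+\frac L2\gamma_k^2\|d^k\|^2\le\frac12\gamma_k\theta_k$. Hence $\sum_k\gamma_k|\theta_k|<\infty$. Since $\gamma_k\ge\min\{1,|\theta_k|/(LD^2)\}$, we obtain (a).

The minimax theorem gives $\lambda^k\in\Delta$ with $\min_{y\in\X}\inner{\nabla F_{\lambda^k}(x^k)}{y-x^k}=\theta_k<0$. Since $\inner{\nabla F_{\lambda^k}(x^k)}{d^k}\le\theta_k$, this minimum is attained at $p^k$. Together with \eqref{eq:tildetheta}, this proves (b).

Finally, \eqref{eq:uc} shows that $x^k+\frac12d^k+\frac\alpha8\|d^k\|^qu^k\in\X$. Thus $\delta_k\ge\frac12\delta_k+\frac\alpha8\|d^k\|^q$, which is (c).
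\end{proof}

\section{A uniform bound for descent chains}\label{sec:chain}

This section does not involve the algorithm. We consider sets $W\subset\R^m\times\R^m_+\times[-1,1]^N$, whose points $(y,w,\xi)$ consist of a vector of objective values, a nonnegative weight, and a bounded state. We call $W$ {\it dominated} if every $C^1$ curve $(y,w,\xi)$ from an open interval into $W$ satisfies
\begin{equation}\label{eq:dom}
|\inner{w}{\dot y}|\le\|\dot\xi\|.
\end{equation}
The model example is the set of triples $(F(x),\lambda/\|\nabla F_\lambda(x)\|,x)$ with $x\in[-1,1]^n$, $\lambda\in\Delta$ and $\nabla F_\lambda(x)\ne0$.

A {\it chain} in $W$ is a finite or infinite sequence $(y^k,w^k,\tau_k)$, with $\tau_k>0$, such that
\begin{itemize}
\item $y^{k+1}\le y^k-\tau_k\one$;
\item for each $t\in[0,\tau_k]$ there is $\xi$ with $(y^k-t\one,w^k,\xi)\in W$.
\end{itemize}
A chain need not be definable, and its states need not be related to one another. Our aim is to bound $\sum_k\tau_k\|w^k\|_1$, which is the total common decrease divided, step by step, by the slope.

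We first prove an estimate on an orthant. Given $c\in\R^m$ and $\sigma\in\{-1,1\}^m$, let
\[
O:=\{y:\sigma_j(y_j-c_j)>0\ \ \forall j\in\J\},\qquad z_j(y):=\sigma_j\log|y_j-c_j|,\qquad \omega_j:=w_j|y_j-c_j|.
\]
On $O$, each $z_j$ is an increasing function of $y_j$, and $\inner{w}{\dot y}=\inner{\omega}{\dot z}$ along curves. A {\it $j$-wall} is an affine function $\ell(z)=\inner{a}{z}+b$ with $a\ge0$ and $a_j=1$. Walls are nondecreasing in every coordinate, so a monotone path crosses each of them at most once.

\begin{lemma}\label{lem:walls}
Let $\cW$ be a definable family of subsets of $\R^m\times\R^m_+\times[-1,1]^N$. There are $C_0\in\N$ and $\beta>0$, depending only on $\cW$, with the following property. For every dominated $W\in\cW$ and all $c$ and $\sigma$, there are nonempty sets $\cL_j$ of at most $C_0$ $j$-walls, $j\in\J$, such that the functions $\rho_j(z):=\min_{\ell\in\cL_j}|\ell(z)|$ satisfy
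\begin{equation}\label{eq:walls}
\omega_j\le C_0\,e^{-\beta\rho_j(z(y))},\qquad\forall j\in\J,
\end{equation}
whenever $(y,w,\xi)\in W$, $y\in O$ and $\min_{i\in\J}\rho_i(z(y))\ge C_0$.
\end{lemma}
\begin{proof}
All constants in this proof depend only on $\cW$.

{\it Step 1: the walls.} For $j\in\J$, let
\[
T_j:=\{(z(y),\log\omega_j):(y,w,\xi)\in W,\ y\in O,\ w_j>0\}\subset\R^{m+1}.
\]
Since $e^{z_i(y)}=|y_i-c_i|^{\sigma_i}$, this is the image under $\Log$ of a member of a fixed definable family. By Lemma~\ref{lem:poly}, $T_j$ is $H$-close to a union of at most $H$ polyhedra $P=\{\zeta:A\zeta\le b\}$, with $A$ in a fixed finite list.

Take a matrix $A$ in the list, a set $I$ of its rows, and $i\in\J$. By Farkas' lemma over the ordered field $\K$, one of the following alternatives holds:
\begin{itemize}
\item[(a)] there is $v\in\K^{m+1}$ with $A_Iv=0$, $v_1,\ldots,v_m\ge0$ and $v_i=1$;
\item[(b)] there is $\mu$ with $A_I^T\mu=(a,0)$, where $a\in\R^m_+$ and $a_i=1$.
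\end{itemize}
Fix one such $v$ or $\mu$ for each triple $(A,I,i)$. Let $H_1\ge1$ bound the finitely many numbers $\|v\|_\infty$, $\|Av\|_\infty$, $\|\mu\|_1$ and $\|a\|_1$.

For every polyhedron $P$ above, over all $j$, and every $(I,i)$ in case (b), put the $i$-wall $\ell(z):=\inner{a}{z}-\inner{\mu}{b_I}$ into $\cL_i$. Put the wall $z\mapsto z_i$ into $\cL_i$ as well. The sets $\cL_i$ have bounded cardinality, and each $\rho_i$ is $H_1$-Lipschitz for $\|\cdot\|_\infty$.

Fix $j$ and a point $\bar\zeta=(\bar z,\bar u)$ of one of the polyhedra $P$ attached to $T_j$. We shall find constants $C_2$ and $\beta$ such that
\begin{equation}\label{eq:goal}
\min_{i\in\J}\rho_i(\bar z)\ge C_2\quad\Longrightarrow\quad e^{\bar u}\le C_2\,e^{-\beta\rho_j(\bar z)}.
\end{equation}
This implies the lemma. Indeed, \eqref{eq:walls} is trivial if $w_j=0$, every point of $T_j$ is within $H$ of such a point $\bar\zeta$, and the $\rho_i$ are Lipschitz.

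{\it Step 2: a long rectangle in $P$.} Assume that every $\rho_i(\bar z)$ is positive. Given $i\in\J$, let $I$ be the set of rows whose slack at $\bar\zeta$ is smaller than $\rho_i(\bar z)/H_1$. In case (b), we would have a wall $\ell\in\cL_i$ with
\[
|\ell(\bar z)|=|\inner{\mu}{A_I\bar\zeta-b_I}|<\rho_i(\bar z),
\]
which is impossible. So case (a) provides a vector $v^i$. It leaves the rows in $I$ unchanged, and the other rows have slack at least $\rho_i(\bar z)/H_1$. Hence $\bar\zeta+tv^i\in P$ for $|t|\le\rho_i(\bar z)/H_1^2$.

Put $v:=v^j$ and $v':=\sum_{i\in\J}v^i$. Then $v_j=1$, and $v_i\ge0$ and $v'_i\ge1$ for all $i\in\J$. By convexity,
\begin{equation}\label{eq:rect}
\bar\zeta+tv+sv'\in P\qquad\text{for}\quad|t|\le R:=\frac{\rho_j(\bar z)}{2H_1^2},\quad|s|\le\frac{\min_i\rho_i(\bar z)}{2mH_1^2}.
\end{equation}

{\it Step 3: lifting the rectangle to $W$.} For each $(t,s)$ in \eqref{eq:rect}, there is $(y,w,\xi)\in W$ with $y\in O$, $w_j>0$ and
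\begin{equation}\label{eq:lift}
\|(z(y),\log\omega_j)-(\bar\zeta+tv+sv')\|_\infty\le H.
\end{equation}
The vectors $v$ and $v'$ range over a fixed finite subset of $\K^{m+1}$. Thus \eqref{eq:lift}, once exponentiated, is a definable condition on $(e^t,e^s)$, with the exponentials of the coordinates of $\bar\zeta$ as parameters. By definable choice, we may select $(y,w,\xi)$ as a function of $(e^t,e^s)$ that belongs to a fixed definable family. The selection is $C^1$ outside a closed set of measure zero. Define
\[
\phi_i:=\exp\big(z_i(y)-\bar z_i-tv_i-sv'_i\big)\in[e^{-H},e^H],\qquad \Xi:=(\xi,\phi_1,\ldots,\phi_m).
\]
The map $\Xi$ is bounded by a constant and, as a function of $(e^t,e^s)$, it also lies in a fixed definable family. Let $C_1$ be the constant of Lemma~\ref{lem:slow} for the maps obtained from $\Xi$ by freezing one of the two variables, and set
\[
\eta:=\tfrac12e^{-H},\qquad s_0:=3C_1\big(1+\log(1/\eta)\big),\qquad\varepsilon:=\exp\big(1-R/(3C_1)\big).
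\]
If $\min_i\rho_i(\bar z)$ exceeds a suitable constant, then $\varepsilon\le1$ and \eqref{eq:rect} allows all $s\in[0,s_0]$.

Let $I_0$ be one of the intervals $[0,R]$ and $[-R,0]$ on which $tv_{m+1}\ge0$. By Lemma~\ref{lem:slow} and Fubini's theorem, each of the inequalities $\|\partial_t\Xi\|>\varepsilon$ and $\|\partial_s\Xi\|>\eta$ holds on at most one third of the area of $I_0\times[0,s_0]$. So there is an interior point of this rectangle near which the selection is $C^1$ and at which both inequalities fail. At this point, for all $i\in\J$,
\[
\partial_tz_i=v_i+\frac{\partial_t\phi_i}{\phi_i}\ge v_i-e^H\varepsilon,\qquad
\partial_sz_i=v'_i+\frac{\partial_s\phi_i}{\phi_i}\ge1-e^H\eta=\frac12.
\]
Differentiate in the direction $\partial_t+2e^H\varepsilon\,\partial_s$. We get $\dot z_i\ge v_i\ge0$ for all $i\in\J$, $\dot z_j\ge1$, and $\|\dot\xi\|\le\varepsilon+2e^H\varepsilon\eta=2\varepsilon$. Since $\omega\ge0$, \eqref{eq:dom} yields
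\[
\omega_j\le\inner{\omega}{\dot z}=\inner{w}{\dot y}\le2\varepsilon.
\]
On the other hand, \eqref{eq:lift} and the choice of $I_0$ give $\log\omega_j\ge\bar u-mH_1s_0-H$. These two inequalities prove \eqref{eq:goal} with $\beta=1/(6C_1H_1^2)$.
\end{proof}

We now choose the orthant according to the chain. We do so by passing to a subsequence that grows geometrically in each coordinate, an Erd\H{o}s-Szekeres-type step that also appears in \cite{BM}.

\begin{theorem}\label{thm:chain}
Let $\cW$ be a family of subsets of $\R^m\times\R^m_+\times[-1,1]^N$ that is definable in a polynomially bounded o-minimal structure. There is $C>0$, depending only on $\cW$, such that every chain in every dominated $W\in\cW$ satisfies
\[
\sum_k\tau_k\|w^k\|_1\le C.
\]
\end{theorem}
\begin{proof}
It suffices to consider finite chains. Traverse the segments $[y^k-\tau_k\one,\,y^k]$ upwards, from the last to the first, with velocity $\one$. This defines a map $y:[0,T]\to\R^m$, where $T=\sum_k\tau_k$, whose coordinates are strictly increasing and have finitely many jumps. Let $w(t):=w^k$ while the $k$-th segment is traversed. The {\it mass} of an interval $I$ is $\int_I\inner{w}{\dot y}\,dt$. The mass of $[0,T]$ is the sum that we want to bound.

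With $C_0$ and $\beta$ from Lemma~\ref{lem:walls}, set
\[
\Gamma:=2mC_0^2/\beta,\qquad K:=2mC_0+1,\qquad h:=\lceil2C_0/\log2\rceil.
\]
By Ramsey's theorem, there is $M_0$ such that every coloring of the triples of an $M_0$-element set with $2^m$ colors has a monochromatic subset with $Kh+3$ elements. Suppose that the mass of $[0,T]$ exceeds $M_0(\Gamma+1)$. Then we can choose $M_0$ times such that the mass between any two of them exceeds $\Gamma$.

Color a triple $t<t'<t''$ of these times by $\sigma\in\{-1,1\}^m$, where $\sigma_j=1$ if and only if
\[
y_j(t'')-y_j(t')\ge y_j(t')-y_j(t).
\]
Let $t_0<t_1<\cdots<t_{Kh+2}$ be monochromatic, with color $\sigma$. Put $c_j:=y_j(t_0)$ if $\sigma_j=1$ and $c_j:=y_j(t_{Kh+2})$ if $\sigma_j=-1$. Then $y(t)\in O$ for $t\in[t_1,t_{Kh+1}]$, and we write $z(t):=z(y(t))$.

Let $1\le r\le Kh$. If $\sigma_j=1$, the triple $(t_0,t_r,t_{r+1})$ shows that $|y_j-c_j|$ at least doubles from $t_r$ to $t_{r+1}$. If $\sigma_j=-1$, the triple $(t_r,t_{r+1},t_{Kh+2})$ shows that it is at least halved. In both cases, $z_j(t_{r+1})-z_j(t_r)\ge\log2$. Consequently, every $z_j$ increases by at least $2C_0$ on each of the $K$ consecutive intervals
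\[
I_r:=[t_{1+(r-1)h},\,t_{1+rh}],\qquad r=1,\ldots,K.
\]

Now take the walls that Lemma~\ref{lem:walls} provides for $W$, $c$ and $\sigma$. For each wall $\ell$, the function $\ell(z(t))$ is increasing and grows by at least $2C_0$ on each $I_r$. So the set $\{t:|\ell(z(t))|<C_0\}$ meets at most two of these intervals. There are at most $mC_0$ walls, so some $I_r$ meets none of these sets, and \eqref{eq:walls} holds throughout $I_r$. Since $0\le\dot z_j\le\frac{d}{dt}\ell(z(t))$ for every $j$-wall $\ell$, the mass of $I_r$ is
\[
\sum_{j\in\J}\int_{I_r}\omega_j\dot z_j\,dt
\le C_0\sum_{j\in\J}\sum_{\ell\in\cL_j}\int_{I_r}e^{-\beta|\ell(z(t))|}\,\frac{d}{dt}\ell(z(t))\,dt
\le mC_0^2\int_{\R}e^{-\beta|s|}\,ds=\Gamma.
\]
This contradicts the choice of the times. Hence the theorem holds with $C=M_0(\Gamma+1)$.
\end{proof}

\begin{remark}
It is natural to try instead a Kurdyka-{\L}ojasiewicz inequality $\varphi'(\hat h(x))|\tilde\theta(x)|\ge1$ for the progress measure $\hat h(x)=\min_j(F_j(x)-F_j(\bar x))$ of \cite{GGM}, valid where $\hat h(x)>0$. However, no single $\varphi$ that is continuous at $0$ serves all reference points $\bar x$. Take $F(x)=(x_1(x_2+1),\,x_1(x_2-1))$, $\bar x=(\epsilon,-\frac12)$ and $x=(\epsilon,t)$ with $|t|\le\frac12$. Then $|\tilde\theta(x)|=\epsilon$ and $\hat h(x)=\epsilon(t+\frac12)$. The inequality would force $\varphi(\epsilon)-\varphi(0)\ge1$ for all small $\epsilon>0$.
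\end{remark}

\section{Convergence of the iterates and improved rates}\label{sec:main}

We begin with an estimate that needs no curvature of $\X$. In this section, a {\it structural constant} is one that depends only on a definable family containing the pair $(\X,F)$. For example, for polynomial objectives on a Euclidean ball, it depends only on $n$, $m$ and the degree. It never depends on $x^0$, on $L$, or on how ties are broken in step (1).

\begin{theorem}\label{thm:master}
Assume {\bf (A1)} and {\bf (A2)}. There is a structural constant $C$ such that every run of the M-FW algorithm satisfies
\begin{equation}\label{eq:master}
\sum_{k\ge0}\gamma_k\sqrt{\delta_k}\le C\varkappa\sqrt D.
\end{equation}
\end{theorem}
\begin{proof}
Translate $\X$ so that it contains the origin, divide the variable by $D$, and divide $F$ by $\varkappa LD^2$. This only adds parameters to the definable family. It leaves $\gamma_k$ unchanged and divides $\delta_k$ by $D$. So we may assume that $0\in\X$, $D=1$, $G\le1$ and $L=1/\varkappa$.

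For $x,u\in\R^n$, let
\[
\Phi(x,u):=\max_{p\in\X}\Big\{\inner{u}{p-x}-\tfrac12\|p-x\|^2\Big\}=\tfrac12\|u\|^2-\tfrac12\dist(x+u,\X)^2.
\]
Write $e:=P_\X(x+u)-x$, where $P_\X$ is the Euclidean projection. The function $\Phi$ is $C^1$, with $\nabla_x\Phi=e-u$ and $\nabla_u\Phi=e$. If $x\in\X$ and $\|u\|=1$, the projection inequality gives $\inner{u}{e}\ge\|e\|^2$, and hence
\begin{equation}\label{eq:Phi}
\tfrac12\|e\|^2\le\Phi(x,u)\le\delta(x,u)\le1.
\end{equation}

Let $W$ be the set of triples
\[
y=F(x)-\eta^4\one,\qquad w=\frac{\lambda}{5g\sqrt{\delta(x,u)}},\qquad\xi=(x,u,r,\eta),
\]
where $x\in\X$, $\lambda\in\Delta$, $\|u\|=1$, $g>0$, $r\ge0$ and $\eta\ge0$ satisfy
\[
\nabla F_\lambda(x)=-gu,\qquad\delta(x,u)>0,\qquad r^2=\Phi(x,u),\qquad\eta^4\le\min\{g\,\delta(x,u),\,g^2\}.
\]
Then $\xi\in[-1,1]^{2n+2}$, and $W$ lies in a definable family determined by that of $(\X,F)$.

We check that $W$ is dominated. Along a $C^1$ curve in $W$, write $\delta=\delta(x,u)$. Differentiating $r^2=\Phi(x,u)$ gives $\inner{u}{\dot x}=\inner{e}{\dot x+\dot u}-2r\dot r$. By \eqref{eq:Phi},
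\[
|\inner{u}{\dot x}|\le\sqrt\delta\,\big(\sqrt2\|\dot x\|+\sqrt2\|\dot u\|+2|\dot r|\big).
\]
Moreover, $\eta^3=\eta^2\cdot\eta\le\sqrt{g\delta}\,\sqrt g=g\sqrt\delta$. Therefore, by the Cauchy-Schwarz inequality,
\[
|\inner{\lambda}{\dot y}|=|g\inner{u}{\dot x}+4\eta^3\dot\eta|
\le g\sqrt\delta\,\big(\sqrt2\|\dot x\|+\sqrt2\|\dot u\|+2|\dot r|+4|\dot\eta|\big)\le5g\sqrt\delta\,\|\dot\xi\|,
\]
which is \eqref{eq:dom}.

Now put $\hat\gamma_k:=\min\{1,|\theta_k|/\|d^k\|^2\}$, so that $\hat\gamma_k\le\gamma_k\le\varkappa\hat\gamma_k$, and define
\[
y^k:=F(x^k),\qquad w^k:=\frac{\lambda^k}{5g_k\sqrt{\delta_k}},\qquad\tau_k:=\tfrac12\hat\gamma_k|\theta_k|.
\]
Lemma~\ref{lem:basic}(a) gives $y^{k+1}\le y^k-\tau_k\one$. Since $|\theta_k|=g_k\delta_k\le g_k\|d^k\|$, we also have $\tau_k\le\min\{g_k\delta_k,g_k^2\}$. Keeping $x=x^k$ and $\lambda=\lambda^k$ fixed and letting $\eta^4$ run through $[0,\tau_k]$, we see that $(y^k,w^k,\tau_k)$ is a chain in $W$. Finally,
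\[
\tau_k\|w^k\|_1=\frac{\hat\gamma_k\sqrt{\delta_k}}{10}\ge\frac{\gamma_k\sqrt{\delta_k}}{10\varkappa},
\]
and \eqref{eq:master} follows from Theorem~\ref{thm:chain}.
\end{proof}

On a strongly convex set, $\sqrt{\delta_k}$ controls $\|d^k\|$. This gives our main result.

\begin{theorem}\label{thm:length}
Assume {\bf (A1)} and {\bf (A2)}, and let $\X$ be $\alpha$-strongly convex. There is a structural constant $C$ such that every run of the M-FW algorithm satisfies
\[
\sum_{k\ge0}\|x^{k+1}-x^k\|\le C\varkappa\sqrt{D/\alpha}.
\]
In particular, $(x^k)_{k\in\N}$ converges to a Pareto critical point of \eqref{prob}.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(c), $\|x^{k+1}-x^k\|=\gamma_k\|d^k\|\le2\gamma_k\sqrt{\delta_k/\alpha}$. Now apply \eqref{eq:master}. The limit is Pareto critical because $\theta_k\to0$ and $\theta$ is continuous.
\end{proof}

Without strong convexity, the length can be infinite; see Section~\ref{sec:examples}. On smooth sets we can still prove convergence, by following normal vectors instead of points.

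\begin{theorem}\label{thm:smooth}
Assume {\bf (A1)} and {\bf (A2)}, and let $\X$ be smooth and strictly convex. Then every run of the M-FW algorithm converges to a Pareto critical point of \eqref{prob}.
\end{theorem}
\begin{proof}
Only convergence needs a proof. If $\sum_k\gamma_k<\infty$, it follows from $\|x^{k+1}-x^k\|\le\gamma_kD$. So assume that $\sum_k\gamma_k=\infty$.

Write $\X$ as the sum of a compact convex set $Y$ and the ball of radius $\varrho>0$ centered at $0$. Let $\nn(x):=(x-P_Y(x))/\varrho$. This map is continuous, and $\|\nn(x)\|\le1$ on $\X$. For $x\in\X$ and a unit vector $u$, we have $P_Y(x)+\varrho u\in\X$, so
\begin{equation}\label{eq:cap}
\delta(x,u)\ge\varrho\big(1-\inner{u}{\nn(x)}\big)\ge\frac\varrho2\|\nn(x)-u\|^2.
\end{equation}

We claim that
\begin{equation}\label{eq:window}
k\le l\ \text{ and }\ \sum_{i=k}^{l-1}\gamma_i\le\frac34\quad\Longrightarrow\quad\|\nn(x^i)-u^l\|\le\sqrt{8\delta_l/\varrho}\quad\text{for }k\le i\le l+1.
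\end{equation}
Indeed, for $k\le i\le l$ we can write $x^l=tx^i+(1-t)p$ with $p\in\X$ and $t=\prod_{i'=i}^{l-1}(1-\gamma_{i'})\ge\frac14$. Since $\delta(\cdot,u^l)$ is affine and nonnegative on $\X$, we get $\delta(x^i,u^l)\le4\delta_l$. Also, $\delta(x^{l+1},u^l)=(1-\gamma_l)\delta_l$. Thus \eqref{eq:window} follows from \eqref{eq:cap}.

Split the indices into consecutive blocks $\{k_r,\ldots,l_r\}$, where $l_r$ is the first index with $\sum_{i=k_r}^{l_r}\gamma_i\ge\frac14$. Let $E_r$ be the sum of $\gamma_i\sqrt{\delta_i}$ over the $r$-th block, and let $i_r$ minimize $\delta_i$ over that block. Then $\sqrt{\delta_{i_r}}\le4E_r$, and $\sum_rE_r<\infty$ by Theorem~\ref{thm:master}.

If $\gamma_{l_r}\le\frac14$, then \eqref{eq:window} applies with $(k,l)=(i_r,i_{r+1})$. If $\gamma_{l_r}>\frac14$, then $\sqrt{\delta_{l_r}}\le4E_r$, and \eqref{eq:window} applies with $(k,l)=(i_r,l_r)$ and with $(k,l)=(k_{r+1},i_{r+1})$. These two ranges share the index $k_{r+1}=l_r+1$. In either case,
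\[
\operatorname{diam}\{\nn(x^i):i_r\le i\le i_{r+1}\}\le8\sqrt{8/\varrho}\,(E_r+E_{r+1}).
\]
Hence $\nn(x^k)$ converges to some $\bar u$. Since $\delta_{i_r}\to0$, \eqref{eq:cap} shows that $\|\bar u\|=1$.

Every limit point $\bar x$ of the iterates satisfies $\bar x=P_Y(\bar x)+\varrho\bar u$. So $P_Y(\bar x)$ maximizes $\inner{\bar u}{\cdot}$ on $Y$, and $\bar x$ maximizes it on $\X$. By strict convexity, there is only one such point.
\end{proof}

\begin{remark}
Theorems~\ref{thm:length} and \ref{thm:smooth} together cover every $\ell_p$-ball with $1<p<\infty$. On these sets, the M-FW iterates converge for any finite number of objectives that are analytic near the ball.
\end{remark}

We turn to the rate of the gap.

\begin{theorem}\label{thm:gap}
Assume {\bf (A1)} and {\bf (A2)}, and let $\X$ be $(\alpha,q)$-uniformly convex. Put $\nu:=\frac32-\frac2q$, and define $\bar\nu$ in one of the following two ways:
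\begin{itemize}
\item[(a)] $\bar\nu:=\max\{1,\nu\}$, with no further assumption;
\item[(b)] $\bar\nu:=\nu$, assuming that $|\tilde\theta(x^k)|\ge c_0>0$ for all $k$.
\end{itemize}
Then
\[
\sum_{k\ge0}|\theta_k|^{\bar\nu}\le\bar C\qquad\text{and}\qquad\theta^k_{best}\le(2\bar C/k)^{1/\bar\nu},\quad\forall k\ge1.
\]
The constant $\bar C$ depends only on a structural constant, on $L,G,D,\alpha,q$ and, in case (b), on $c_0$. Moreover, $\theta^k_{best}=o(k^{-1/\bar\nu})$ along each run.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}, $\delta_k\ge|\theta_k|/G$ and $\|d^k\|^2\le(4\delta_k/\alpha)^{2/q}$. Therefore
\begin{equation}\label{eq:twoterms}
\gamma_k\sqrt{\delta_k}\ge\min\Big\{\Big(\frac{|\theta_k|}{G}\Big)^{1/2},\ \frac{(\alpha/4)^{2/q}}{L}\,|\theta_k|\,\delta_k^{\,\nu-1}\Big\}.
\end{equation}
Since $|\theta_k|\le GD$ and $\bar\nu\ge\frac12$, the first term is at least a constant times $|\theta_k|^{\bar\nu}$. The same is true of the second term, by the following bounds:
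\begin{itemize}
\item if $\nu\ge1$, then $\delta_k^{\nu-1}\ge(|\theta_k|/G)^{\nu-1}$;
\item if $\nu<1$, then $\delta_k^{\nu-1}\ge D^{\nu-1}$;
\item if $\nu<1$ and we are in case (b), then $g_k\ge c_0$, so $\delta_k^{\nu-1}\ge(|\theta_k|/c_0)^{\nu-1}$.
\end{itemize}
Summing \eqref{eq:twoterms} and using \eqref{eq:master} gives the first assertion. The other two follow from $\frac k2(\theta^k_{best})^{\bar\nu}\le\sum_{i\ge\lfloor k/2\rfloor}|\theta_i|^{\bar\nu}$.
\end{proof}

\begin{remark}
By continuity of $\tilde\theta$, the assumption in (b) holds for all starting points, with the same $c_0$, if $\X$ contains no unconstrained Pareto critical point. Under this assumption but without {\bf (A2)}, Lemma~\ref{lem:basic} gives $\sum_k|\theta_k|^{2-2/q}<\infty$. Thus {\bf (A2)} lowers the summability exponent by $\frac12$. On strongly convex sets, the rate improves from $\cO(1/k)$ to $\cO(1/k^2)$ in case (b), and from $\cO(1/\sqrt k)$ to $\cO(1/k)$ in case (a).
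\end{remark}

We close this section with a second application of Theorem~\ref{thm:chain}, in which $\X$ need not be curved.

\begin{theorem}\label{thm:pg}
Assume {\bf (A1)} and {\bf (A2)}. There is a structural constant $C$ such that, for every $x^0\in\X$, the projected gradient iterates
\[
x^{k+1}:=\argmin_{y\in\X}\Big\{\max_{j\in\J}\inner{\nabla F_j(x^k)}{y-x^k}+\frac L2\|y-x^k\|^2\Big\}
\]
satisfy $\sum_k\|x^{k+1}-x^k\|\le CD$.
\end{theorem}
\begin{proof}
After translating and rescaling, we may assume that $0\in\X$ and $D=L=1$. Let $s_k:=\|x^{k+1}-x^k\|$. The sequence is constant once some $s_k$ vanishes, so we consider only indices with $s_k>0$. By strong convexity, the optimal value of the subproblem is at most $-\frac12s_k^2$. Hence $F(x^{k+1})\le F(x^k)-\frac12s_k^2\one$. The optimality condition and {\bf (A1)} give $\lambda^k\in\Delta$ such that $-\nabla F_{\lambda^k}(x^{k+1})$ is within $2s_k$ of the normal cone $\mathcal N_\X(x^{k+1})$.

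Let $W$ be the set of triples $(F(x)+\frac12\eta^2\one,\ \lambda/(3s),\ (x,\eta))$ with $x\in\X$, $\lambda\in\Delta$, $0<s\le1$, $0\le\eta\le s$ and $\dist(-\nabla F_\lambda(x),\mathcal N_\X(x))\le2s$. The velocity of a $C^1$ curve in $\X$, defined on an open interval, is orthogonal to the normal cone. So $|\inner{\lambda}{\dot y}|\le2s\|\dot x\|+s|\dot\eta|\le3s\|\dot\xi\|$, and $W$ is dominated. The triples $(F(x^{k+1})+\frac12s_k^2\one,\ \lambda^k/(3s_k),\ \frac12s_k^2)$ form a chain in $W$, with $\tau_k\|w^k\|_1=s_k/6$. Theorem~\ref{thm:chain} completes the proof.
\end{proof}

\section{Illustrative examples}\label{sec:examples}

We now show that the exponents in Theorem~\ref{thm:gap} are optimal, that Theorem~\ref{thm:length} fails for every $q>2$, and that Theorem~\ref{thm:smooth} fails without strict convexity. The examples have one objective. Repeating that objective gives examples for every $m$. We write $a\asymp b$ if $a/b$ stays between two positive constants.

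Fix $q\ge2$ and an integer $M\ge2$. For $x=(s,t,h)\in\R^3$, let $\psi(s,t):=|s|^q/q+t^2/2$ and
\begin{equation}\label{eq:example}
\X:=\{x:\psi(s,t)\le h\le2-\psi(s,t)\},\qquad f(x):=h+\frac{s^2}2-\frac{t^2}2+\frac{t^{M+1}}{M+1}.
\end{equation}
These data satisfy {\bf (A2)}, they are semialgebraic if $q$ is rational, and $\|\nabla f\|\ge1$. Condition {\bf (A1)} holds for all large $L$. The iterates will zigzag in $s$, as in the convex lower bounds of \cite{HRP}. The nonconvex variable $t$ drifts slowly and keeps the zigzag from dying out.

\begin{proposition}\label{prop:sharp}
The set $\X$ in \eqref{eq:example} is $(\alpha,q)$-uniformly convex for some $\alpha>0$. For every sufficiently large $L$, there is a starting point for which the M-FW iterates satisfy
\[
|\theta_k|\asymp k^{-2M/(2M\nu-1)},\qquad\text{where }\nu=\tfrac32-\tfrac2q.
\]
If $q>2$ and $M\ge q/(q-2)$, this run also satisfies $\sum_k\|x^{k+1}-x^k\|=\infty$.
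\end{proposition}
\begin{proof}
Let $\bar b$ be either of the concave functions $h-\psi$ and $2-h-\psi$. Take $x,x'\in\X$ and put $v:=(s-s',t-t')$. Since $\X$ is bounded, there are constants $c,C>0$ with
\[
\bar b\big(\tfrac{x+x'}2\big)\ge\tfrac12\big(\bar b(x)+\bar b(x')\big)+c\|v\|^q,\qquad|h-h'|\le\bar b(x)+\bar b(x')+C\|v\|.
\]
Hence $\bar b(\frac{x+x'}2)\ge c'\|x-x'\|^q$ for some $c'>0$. By concavity, $\bar b(x+\gamma(x'-x))\ge2\gamma(1-\gamma)c'\|x-x'\|^q$. As $\bar b$ is Lipschitz on bounded sets, \eqref{eq:uc} holds for small $\alpha$.

For $x\in\X$ near the origin with $t>0$, put
\[
b:=h-\psi(s,t),\qquad r:=|s|^{1/(q-1)},\qquad\epsilon:=t^{2M},\qquad B:=b/\epsilon,\qquad Z:=Lr^q/\epsilon.
\]
The subproblem in step (1) has the unique solution $p=(s',t',\psi(s',t'))$, where $s'=-\operatorname{sign}(s)\,r$ and $t'=t-t^M$. A direct computation gives
\begin{equation}\label{eq:exgap}
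|\theta(x)|=b+\frac\epsilon2+\Big(1-\frac1q\Big)r^q+s^2+\frac{|s|^q}q.
\end{equation}
We write $d=p-x$, denote the stepsize by $\gamma$, and mark quantities at the next iterate by a superscript $+$. Then
\begin{equation}\label{eq:exstep}
t^+=t-\gamma t^M,\qquad b^+=(1-\gamma)b+\gamma(1-\gamma)\frac\epsilon2+\frac{(1-\gamma)|s|^q+\gamma r^q-|s^+|^q}q.
\end{equation}
Below, $o(1)$ refers to $t\to0$, uniformly on the region considered, with $q$, $M$ and $L$ fixed.

Suppose first that $q>2$. Consider the region
\[
\mathcal R:=\{x:\ 0<t\le t_0,\ \ |B-\tfrac12|\le\eta,\ \ \tfrac14\le Z\le\tfrac34\},
\]
where $\eta\in(0,\frac14)$ and $t_0>0$ will be chosen small. On $\mathcal R$ we have $r\asymp\epsilon^{1/q}$. The components of $d$ have absolute values $r+r^{q-1}$, $\sqrt\epsilon$ and $\cO(t^{M+1})$, so $\|d\|=r(1+o(1))$. By \eqref{eq:exgap},
\[
|\theta|=\epsilon\Big(B+\frac12+\frac{(q-1)Z}{qL}+o(1)\Big),\qquad\gamma=\frac{|\theta|}{Lr^2}(1+o(1))\asymp\epsilon^{1-2/q}.
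\]
Moreover, $\epsilon^+=\epsilon(1+o(\gamma))$ and $|s^+|=\big|\gamma(r+|s|)-|s|\big|=\cO(|s|)$. Also $|s|^q\asymp\epsilon^{q-1}=o(\gamma\epsilon)$. Using \eqref{eq:exstep}, we obtain
\begin{align*}
B^+&=(1-\gamma)B+\gamma\Big(\frac12+\frac{Z}{qL}+o(1)\Big),\\
Z^+&=Z\,\Big|\frac{B+\frac12}{Z}+\frac{q-1}{qL}-1\Big|^{q/(q-1)}+o(1).
\end{align*}
For $B=\frac12$ and $L=\infty$, the main term of $Z^+$ equals $\frac14\,3^{q/(q-1)}>\frac34$ at $Z=\frac14$, and $\frac34\,3^{-q/(q-1)}<\frac14$ at $Z=\frac34$. Choose $\eta$ small, then $L$ large, and then $t_0$ small. Every point of $\mathcal R$ then satisfies $0<t^+\le t_0$ and $|B^+-\frac12|\le\eta$. In addition, $Z^+>\frac34$ if $Z=\frac14$, and $Z^+<\frac14$ if $Z=\frac34$.

Consider the starting points with $t=t_0$, $B=\frac12$ and $s>0$, parametrized by $Z\in I_0:=[\frac14,\frac34]$. Suppose that $I_k\subset I_0$ is a compact interval on which $x^0,\ldots,x^k\in\mathcal R$, and that $Z_k$ takes the values $\frac14$ and $\frac34$ at its endpoints. The iteration is continuous on $\mathcal R$. So $Z_{k+1}$ is continuous on $I_k$, exceeds $\frac34$ at one endpoint, and is below $\frac14$ at the other. Hence $I_k$ contains an interval $I_{k+1}$ with the same properties for $k+1$. Any point of $\bigcap_kI_k$ gives a run that stays in $\mathcal R$.

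Suppose now that $q=2$ and $L\ge2$, and start with $s=0$, $0\le B\le1$ and $t>0$ small. Then $s$ remains zero, $|\theta|=\epsilon(B+\frac12)$ and $\|d\|^2=\epsilon(1+o(1))$. Thus $\gamma=(B+\frac12)/L+o(1)\asymp1$. By \eqref{eq:exstep}, $B^+=(1-\gamma)(B+\frac\gamma2)(1+o(1))\le1$, so the condition $0\le B\le1$ persists.

In both cases we have found a run with
\[
|\theta_k|\asymp t_k^{2M},\qquad\gamma_k\asymp t_k^{2M(1-2/q)},\qquad\|d^k\|\asymp t_k^{2M/q}.
\]
It follows that $t_k-t_{k+1}\asymp t_k^{2M\nu}$. Since $2M\nu>1$, we get $t_{k+1}^{1-2M\nu}-t_k^{1-2M\nu}\asymp1$, and so $t_k\asymp k^{-1/(2M\nu-1)}$. This gives the rate of $|\theta_k|$. Finally,
\[
\|x^{k+1}-x^k\|\asymp k^{-2M(1-1/q)/(2M\nu-1)},
\]
and the exponent $2M(1-1/q)/(2M\nu-1)$ is at most $1$ exactly when $M(q-2)\ge q$.
\end{proof}

Letting $M\to\infty$ shows that the exponent $1/\nu=2q/(3q-4)$ cannot be increased in Theorem~\ref{thm:gap}(b) for any $q\ge2$, or in Theorem~\ref{thm:gap}(a) for any $q\ge4$.

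For case (a) with $q\le4$, take $\X=[-1,1]$, which is $(\alpha,q)$-uniformly convex for small $\alpha$, and $f(t)=t^{2M}$. From a small $t_0>0$, the algorithm reduces to $t_{k+1}=t_k-2Mt_k^{2M-1}/L$. Hence $|\theta_k|\asymp k^{-(2M-1)/(2M-2)}$, and the exponent $1$ cannot be increased either.

Finally, let $\X$ be any convex body that is not strictly convex. As in \cite{BCP}, we exploit ties in step (1). Take a nonzero linear function $f$ with two distinct minimizers $p$ and $p'$ on $\X$, and let $\Lambda:=\|p-p'\|$ and $h_k:=f(x^k)-f(p)$. Start near $p'$, with $0<h_0<L\Lambda^2/9$. Answer $p$ in step (1) until the iterate is within $\Lambda/3$ of $p$, then answer $p'$ until it is within $\Lambda/3$ of $p'$, and so on. Then $\|d^k\|\ge\Lambda/3$ and $|\theta_k|=h_k$, so $\gamma_k<1$ and $h_{k+1}=(1-\gamma_k)h_k>0$. Since $h_k\to0$ by Lemma~\ref{lem:basic}(a), we have $\prod_k(1-\gamma_k)=0$. Thus every phase ends, and the iterates do not converge. Consequently, for a smooth definable set $\X$, all runs converge for all problems satisfying {\bf (A1)} and {\bf (A2)} if and only if $\X$ is strictly convex.

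\section{Conclusion}\label{sec:final}

For objectives with Lipschitz gradients and data definable in a polynomially bounded o-minimal structure, curvature of the feasible set controls the M-FW algorithm without any convexity of the objectives. The runs have uniformly bounded length on strongly convex sets, they converge on smooth strictly convex sets, and their gaps decay on uniformly convex sets at the rates of Theorem~\ref{thm:gap}, whose exponents are optimal. Two questions remain open. We have not decided whether the iterates converge on uniformly convex sets that are neither smooth nor strongly convex. Also, our structural constants depend on the dimension and on the number of objectives and are not explicit, and it would be useful to have bounds like those of \cite{DK} for a single polynomial.

\end{document}
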